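# A Short Proof of Signature Coefficient Recovery via Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signature of a path is the sequence of its iterated integrals, and the signature kernel is the inner product of two signatures. Shmelev and Salvi showed that each iterated integral is a limit of explicit linear combinations of kernels taken against rescaled axis paths. Their proof inverts a generalised Vandermonde matrix and balances the size of the resulting weights against factorial decay, which requires a growth condition on the weights. We replace these steps by one partial fraction identity, which bounds the error by the tail of a convergent series that does not depend on the scalings. The proof takes about a page and shows that the growth condition can be deleted. We end with an example of scalings covered only by the new argument.

## 1. Introduction

The iterated integrals of a path $x:[0,1]\to\mathbb R^d$ were studied by Chen [4], and together they form its *signature* $S(x)$. For paths of bounded variation, the signature determines the path up to tree-like equivalence [6]. Its $n$-th level has $d^n$ coefficients $S(x)^I$, of which an application may need only a few.

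Selected coefficients can be computed by recursions based on Chen's relation; see [9, 12] for recent algorithms. Shmelev and Salvi [11] found a different route through the signature kernel $\mathbf k_{x,y}=\langle S(x),S(y)\rangle$, which can be evaluated by solving a Goursat PDE [10]. They pair the channels of $x$ listed in $I$ with a rescaled axis path, apply a finite difference $D$ in the scaling parameters, and combine the results at distinct overall scales $\beta_0,\dots,\beta_M\in(0,1]$ with the weights

$$
\alpha_i=\frac1{\beta_i^{\,n}}\prod_{j\ne i}\frac{\beta_j}{\beta_j-\beta_i},\qquad 0\le i\le M. \tag{1.1}
$$

Their main theorem [11, Theorem 3.2] says that this combination tends to $S(x)^I$ as $M\to\infty$, provided that

$$
\max_i|\alpha_i|=\mathcal O\!\left(\frac{((n+M)!)^2}{M}\,C^M\right)\quad\text{for every }C>0. \tag{1.2}
$$

The proof in [11] is the only one we know of. It differentiates the kernel term by term (Proposition 2.1 and Appendix A there), passes to truncated kernels (Proposition 2.4), and obtains the weights from a matrix inversion formula in [1] (Proposition 2.5 and Appendix B). It then estimates the remaining levels separately at each scale, using (1.2) and the rate of factorial decay (Proposition 2.6 and Appendix C). A further computation shows that scalings satisfying (1.2) exist (Example 2.7).

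Our observation is that the weights never have to be estimated. Level $n+m$ of the kernel sees them only through the moment $\sum_i\alpha_i\beta_i^{n+m}$, and this is at most $2^m$ in absolute value however large the weights are. The identity giving this bound also shows that the moments vanish for $1\le m\le M$. It thus does the work of the matrix inversion, the tail estimate and the verification of (1.2) at once. In the notation set out below, we obtain the theorem of [11] with hypothesis (1.2) removed.

**Theorem 3.1.** *For any choice of distinct scalings $\beta_i=\beta_i(M)\in(0,1]$ and any continuous path $x$ of bounded variation,*

$$
\sum_{i=0}^M\alpha_i\,D\,\mathbf k_{x^I,\;\beta_i\lambda\odot z}\longrightarrow S(x)^I\qquad\text{as }M\to\infty.
$$

The construction, including the use of homogeneity and of the axis path to single out $I$ within level $n$, is due to [11]. The principle that combining rescaled kernels multiplies each level by a moment appears in Cass, Lyons and Xu [3]. The partial fraction identity is a generating function form of classical identities of Euler and Sylvester [2, 8]. The numbers $\alpha_i\beta_i^n$ are the weights of Richardson extrapolation, that is, of Lagrange interpolation evaluated at $0$; related computations with such weights appear in [7]. From this viewpoint the theorem reflects the classical convergence of polynomial interpolation for entire functions [5]. Our contribution is the resulting simplification of the proof. None of these results is assumed below.

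The rest of this section fixes notation. Sections 2 and 3 give the whole proof, which consists of Lemma 2.1 and Theorem 3.1. Section 4 contains an example and Section 5 concludes. The appendices prove two complements, neither of which is used in the main argument.

### 1.1. Signatures and Their Kernels

Write $C_1([0,1],\mathbb R^d)$ for the continuous paths $x$ of finite Euclidean length $\|x\|_1$.

**Definition 1.1** (Signature and Kernel). For a multi-index $J=(j_1,\dots,j_k)$ of length $|J|=k$, set

$$
S(x)^J=\int_{0<t_1<\dots<t_k<1}dx^{(j_1)}_{t_1}\cdots dx^{(j_k)}_{t_k},
$$

with $S(x)^\emptyset=1$. For two paths of the same dimension, set

$$
\mathbf k_{x,y}=\sum_{k=0}^\infty\ \sum_{|J|=k}S(x)^JS(y)^J .
$$

This series always converges. Indeed, the simplex carries a fraction $1/k!$ of the symmetric measure $|dx_{t_1}|\cdots|dx_{t_k}|$, so the vector $(S(x)^J)_{|J|=k}$ has Euclidean norm at most $\|x\|_1^k/k!$. Hence

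$$
\Big|\sum_{|J|=k}S(x)^JS(y)^J\Big|\le\frac{\|x\|_1^k\,\|y\|_1^k}{(k!)^2}. \tag{1.3}
$$

The main proof uses only the convergence of the series, and not this rate.

**Definition 1.2.** Fix $n\ge1$ and $I=(i_1,\dots,i_n)\in\{1,\dots,d\}^n$, with repetitions allowed, and put $x^I=(x^{(i_1)},\dots,x^{(i_n)})$. For $\lambda\in\mathbb R^n$ and a path $y$ in $\mathbb R^n$, put $\lambda\odot y=(\lambda_1y^{(1)},\dots,\lambda_ny^{(n)})$. The *axis path* $z=e_1*\dots*e_n$ is the path whose $j$-th channel rises linearly from $0$ to $1$ on $T_j=(\frac{j-1}n,\frac jn)$ and is constant before and after.

### 1.2. Finite Differences

Throughout, $D$ is a fixed operator in the variable $\lambda$, of the form

$$
Df=\sum_{\lambda\in\Lambda}C_\lambda f(\lambda),\qquad \Lambda\subset\mathbb R^n\text{ finite}, \tag{1.4}
$$

which approximates $\partial^n/\partial\lambda_1\cdots\partial\lambda_n$ at $0$. This has its usual meaning: as the step is refined, $\varepsilon^{-n}D[f(\varepsilon\,\cdot)]\to\partial_1\cdots\partial_nf(0)$ for every polynomial $f$. For $f$ homogeneous of degree $k$, the left side is $\varepsilon^{k-n}Df$. The requirement therefore says exactly that

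$$
Df=\text{the coefficient of }\lambda_1\cdots\lambda_n\text{ in }f,\qquad\text{whenever }\deg f\le n. \tag{1.5}
$$

The forward and central differences, with any step size, satisfy (1.5). Each is a product of one-variable differences sending $1$ to $0$ and $\lambda_j$ to $1$, and every monomial of degree at most $n$ other than $\lambda_1\cdots\lambda_n$ omits a variable.

Property (1.5) is the exactness of $D$ used in [11, Notation 2.3 and Proposition 2.4]. No generality is lost by stating it in this way, since the theorem fails for every other operator of the form (1.4); see Proposition 3.4.

### 1.3. Methodology

As a function of $\beta$, the quantity $D\,\mathbf k_{x^I,\beta\lambda\odot z}$ is a power series with one term for each level of the signature. This leaves two questions.

1. *Level isolation.* What do the weights (1.1) do to a power of $\beta$?
2. *Coefficient isolation.* What is the leading term of the series?

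## 2. Level Isolation

The first question does not involve paths.

**Lemma 2.1.** *Let $\beta_0,\dots,\beta_M\in(0,1]$ be distinct, let $\alpha_i$ be given by (1.1), and put $\mu_m=\sum_{i=0}^M\alpha_i\beta_i^{\,n+m}$. Then*

$$
\mu_0=1,\qquad \mu_1=\dots=\mu_M=0,\qquad |\mu_m|\le2^m\quad\text{for all }m\ge0.
$$

*Proof.* We have the partial fraction identity

$$
\sum_{i=0}^M\frac{\alpha_i\beta_i^{\,n}}{1-\beta_it}=1-\prod_{j=0}^M\frac{\beta_jt}{\beta_jt-1}. \tag{2.1}
$$

Indeed, both sides vanish at infinity, and their only poles are simple ones at the points $1/\beta_i$. After multiplication by $1-\beta_it$, both take the value $\prod_{j\ne i}\beta_j/(\beta_j-\beta_i)$ at $t=1/\beta_i$. Their difference is thus a polynomial vanishing at infinity, and so is zero.

Expanding (2.1) at $t=0$ gives

$$
\sum_{m\ge0}\mu_mt^m=1+(-1)^M\prod_{j=0}^M\big(\beta_jt+\beta_j^2t^2+\cdots\big).
$$

Hence $\mu_0=1$. For $m\ge1$, the number $(-1)^M\mu_m$ is a sum of terms in $(0,1]$, one for each way of writing $m$ as an ordered sum of $M+1$ positive integers. There are $\binom{m-1}{M}\le2^m$ such ways, and none if $m\le M$. $\square$

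## 3. Coefficient Isolation

Answering the second question completes the proof.

**Theorem 3.1.** *Let $I\in\{1,\dots,d\}^n$, let $z$ be the axis path, and let $D$ be as in Section 1.2. For each $M$, choose any distinct $\beta_0,\dots,\beta_M\in(0,1]$ and define $\alpha_i$ by (1.1). Then for every $x\in C_1([0,1],\mathbb R^d)$,*

$$
\sum_{i=0}^M\alpha_i\,D\,\mathbf k_{x^I,\;\beta_i\lambda\odot z}\longrightarrow S(x)^I\qquad\text{as }M\to\infty. \tag{3.1}
$$

*Proof.* Iterated integrals are linear in each integrator and $D$ is a finite sum. So for every real $\beta$ we have the convergent expansion

$$
D\,\mathbf k_{x^I,\;\beta\lambda\odot z}=\sum_{k\ge0}a_k\beta^k,\qquad a_k=\sum_{|J|=k}S(x^I)^J\,S(z)^J\,D[\lambda_{j_1}\cdots\lambda_{j_k}]. \tag{3.2}
$$

By (1.5), $a_k=0$ for $k<n$, and only the permutations $J$ of $(1,\dots,n)$ contribute to $a_n$. For such a $J$, the measure $dz^{(j_1)}_{t_1}\cdots dz^{(j_n)}_{t_n}$ is a probability measure on the box $T_{j_1}\times\dots\times T_{j_n}$. This box lies inside $\{t_1<\dots<t_n\}$ if $J=(1,\dots,n)$ and misses it otherwise. Hence $a_n=S(x^I)^{(1,\dots,n)}=S(x)^I$.

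The sum in (3.1) therefore equals $\sum_{m\ge0}\mu_ma_{n+m}$, and Lemma 2.1 gives

$$
\Big|\sum_{i=0}^M\alpha_i\,D\,\mathbf k_{x^I,\;\beta_i\lambda\odot z}-S(x)^I\Big|=\Big|\sum_{m>M}\mu_ma_{n+m}\Big|\le\sum_{m>M}2^m|a_{n+m}|. \tag{3.3}
$$

The power series (3.2) does not depend on $M$ and converges everywhere, so it converges absolutely at $\beta=2$. The right side of (3.3) thus tends to $0$. $\square$

**Remark 3.2.** The shape of $z$ was used only to evaluate $a_n$. With any $y\in C_1([0,1],\mathbb R^n)$ in its place, the same proof gives the limit $\sum_JS(x^I)^JS(y)^J$, summed over the permutations $J$ of $(1,\dots,n)$. For $y_t=(t,\dots,t)$, each such $S(y)^J$ equals $1/n!$. This recovers [11, Proposition 2.6] without (1.2), where the permutations of $I$ are counted with multiplicity if $I$ has repeated entries.

### 3.1. Rate of Convergence and Choice of $D$

Keeping the binomial coefficient in the proof of Lemma 2.1 gives an error bound that holds for all scalings at once.

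**Proposition 3.3.** *Put $N=n+M+1$, $K=\sum_{\lambda\in\Lambda}|C_\lambda|$ and $\rho=\|x^I\|_1\max_{\lambda\in\Lambda}\sum_j|\lambda_j|$. In the setting of Theorem 3.1,*

$$
\Big|\sum_{i=0}^M\alpha_i\,D\,\mathbf k_{x^I,\;\beta_i\lambda\odot z}-S(x)^I\Big|\le K\,e^{\rho/N}\frac{\rho^N}{(N!)^2}.
$$

*Proof.* See Appendix A. $\square$

The class of finite differences in the theorem cannot be enlarged.

**Proposition 3.4.** *Let $D$ be any operator of the form (1.4), and take $d=n$ and $I=(1,\dots,n)$. Suppose that, for some choice of distinct scalings $\beta_i(M)\in(0,1]$, the limit (3.1) holds for every linear path $x$. Then $D$ satisfies (1.5).*

*Proof.* See Appendix B. $\square$

## 4. Example: Clustered Scalings

Take $\beta_i=\frac12(1+2^{-i})$. For $j<M$ we have $\beta_j\ge\frac12$ and $0<\beta_j-\beta_M<2^{-j-1}$, so

$$
|\alpha_M|\ge\prod_{j=0}^{M-1}2^j=2^{M(M-1)/2}.
$$

Condition (1.2) allows only growth of order $\exp(\mathcal O(M\log M))$, so it fails here. Theorem 3.1 and Proposition 3.3 nevertheless apply, with the same error bound as for equally spaced scalings.

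These statements concern exact kernel values. Errors from a PDE solver are multiplied by the weights, so well separated scalings remain preferable in computations.

## 5. Conclusion

The recovery theorem of [11] follows from two facts. The differenced kernel is an everywhere convergent power series in the scale, beginning with $S(x)^I\beta^n$. The weights keep that term, cancel the next $M$ terms, and multiply the coefficient of $\beta^{n+m}$ by at most $2^m$ in absolute value. Summing over the scales before taking absolute values removes any need to control the individual weights.

## Appendix A. Proof of Proposition 3.3

The path $\lambda\odot z$ has length $\sum_j|\lambda_j|$, so (1.3) gives $|a_k|\le K\rho^k/(k!)^2$. For $m=M+1+r$ with $r\ge0$, the proof of Lemma 2.1 gives

$$
|\mu_m|\le\binom{M+r}{r}\le\binom{N+r}{r}.
$$

By the equality in (3.3), the error is at most

$$
K\sum_{r\ge0}\binom{N+r}{r}\frac{\rho^{N+r}}{((N+r)!)^2}
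=\frac{K\rho^N}{N!}\sum_{r\ge0}\frac{\rho^r}{r!\,(N+r)!}
\le\frac{K\rho^N}{(N!)^2}\,e^{\rho/N},
$$

where the last step uses $(N+r)!\ge N!\,N^r$. $\square$

## Appendix B. Proof of Proposition 3.4

Define $\mu_m$ for negative $m$ by the formula in Lemma 2.1. Expanding (2.1) at infinity gives

$$
1+\sum_{r\ge1}\mu_{-r}t^{-r}=\prod_{j=0}^M\big(1+(\beta_jt)^{-1}+(\beta_jt)^{-2}+\cdots\big),
$$

so $\mu_{-r}\ge1$ for all $r\ge1$ and all $M$.

Fix $v\in\mathbb R^n$ and let $x_t=tv$, so that $S(x)^J=v_{j_1}\cdots v_{j_k}/k!$. Level $k$ of $\mathbf k_{x,\lambda\odot z}$ is then $1/k!$ times the $k$-th iterated integral of the scalar path $\sum_j\lambda_jv_jz^{(j)}$, whose increment is $\langle\lambda,v\rangle$. Thus (3.2), which does not rely on (1.5), holds with

$$
a_k=\frac{D[\langle\lambda,v\rangle^k]}{(k!)^2}.
$$

For the path $sx$ with $s\in\mathbb R$, the sum in (3.1) is $\sum_{k\ge0}\mu_{k-n}a_ks^k$. By Lemma 2.1, the part with $k>n$ tends to $0$, as in (3.3). The hypothesis therefore gives

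$$
\sum_{k=0}^n\mu_{k-n}a_ks^k\longrightarrow\frac{v_1\cdots v_n}{n!}\,s^n\qquad\text{for every }s\in\mathbb R.
$$

Pointwise convergence of polynomials of bounded degree implies convergence of their coefficients. Since $\mu_0=1$ and $\mu_{k-n}\ge1$ for $k<n$, it follows that

$$
D[\langle\lambda,v\rangle^k]=0\quad(k<n),\qquad D[\langle\lambda,v\rangle^n]=n!\,v_1\cdots v_n .
$$

These identities hold for every $v$. Comparing the coefficients of the monomials in $v$ gives (1.5). $\square$
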